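# Exact Generalization Bounds for (Wasserstein) Robust Optimization with Dependent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An and Gao showed that when the joint law of a sample satisfies a transport inequality, the robust loss bounds the true loss up to a remainder, for Lipschitz and piecewise smooth losses. We remove the remainder and the regularity assumptions, for every finite Wasserstein order and without independence, stationarity or mixing. Let $\sigma$ be the concentration scale of the sample, typically of order $n^{-1/2}$. For a loss class of affine pseudo-dimension $V$, on a data space of size at most $K\sigma$ that is covered by $K$ balls of radius $\sigma$, a radius of order $\sigma\sqrt{V\log K}$ suffices. A construction on Ramanujan graphs shows that this is optimal for orders $p\in[1,2]$. We also obtain adversarial generalization bounds for dependent data.

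## 1 Introduction

Let $S=(\hat x^1,\dots,\hat x^n)$ be a possibly dependent sample from a closed set $\mathscr X\subset(\mathbb R^d,\|\cdot\|)$. Write $\mathbb P_n$ for its empirical distribution and $\mathbb P_{\sf true}=\mathbb E[\mathbb P_n]$ for its average marginal. We wish to minimize
$$\mathcal L^{\sf true}(f)=\mathbb E_{\mathbb P_{\sf true}}[f]$$
over a class $\mathscr F$ of losses. For $p\in[1,\infty)$, *robust optimization* and *Wasserstein robust optimization* minimize the surrogates
$$\mathcal L^{\sf ro}_{n,p}(f;\varrho)=\sup\Big\{\frac1n\sum_{i=1}^n f(x^i):\ x^i\in\mathscr X,\ \frac1n\sum_{i=1}^n\|x^i-\hat x^i\|^p\le\varrho^p\Big\},\tag{RO}$$
$$\mathcal L^{\sf wo}_{n,p}(f;\varrho)=\sup\big\{\mathbb E_{\mathbb Q}[f]:\ \mathcal W_p(\mathbb Q,\mathbb P_n)\le\varrho\big\}.\tag{WO}$$
If the test distribution can be attacked, the target is instead
$$\mathcal L^{\sf adv}_{p}(f;\varrho)=\sup\big\{\mathbb E_{\mathbb Q}[f]:\ \mathcal W_p(\mathbb Q,\mathbb P_{\sf true})\le\varrho\big\}.\tag{Adv}$$

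An and Gao [1, Theorems 1 and 2] assume that the law of $S$ satisfies a transport inequality of order $p\in[1,2]$. They prove that $\mathcal L^{\sf true}(f)\le\mathcal L^{\sf wo}_{n,p}(f;\varrho_n)+\epsilon_n$ uniformly over a Lipschitz parametric class, and similarly for (RO). The losses must be Lipschitz and piecewise Hölder smooth, with non-degenerate slopes. For $p>1$, the remainder contains a term of order at least $\varrho_n^p$, as well as terms that measure the mass near points of non-differentiability.

We call a bound *exact* if $\epsilon_n=0$. Our sampling assumption is implied by theirs, and under it we prove the following.

(i) Exact bounds hold for all $p\in[1,\infty)$, even for discontinuous and unbounded losses. They hold for (WO) on any $\mathscr X$ and for (RO) on bounded $\mathscr X$ (Theorem 1).

(ii) At essentially the radius of [1], only the discretization term of their (WO) remainder is needed, and no regularity in the data is required (Theorem 2).

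(iii) The radius $\sigma\sqrt{V\log K}$ given by Theorem 1 is optimal up to a constant for $p\in[1,2]$ (Theorem 3).

(iv) The losses (WO) and (Adv) bound each other after a small shift of the radius (Theorem 4).

### Related Literature

*Stochastic setting.* A ball containing $\mathbb P_{\sf true}$ gives an exact bound, but its radius is of order $n^{-1/d}$ [2]. Root-$n$ radii are known asymptotically [3], for affine decision rules [4, 5], and with remainders [6, 1].

The closest exact bounds are those of Azizian, Iutzeler and Malick [7] and of Le and Malick [8]. The first gives radius $O(n^{-1/2})$ for $p=2$ and smooth losses with growth conditions at their maximizers. The second covers continuous losses with a transport budget $O(n^{-1/2})$, which corresponds to radius $O(n^{-1/(2p)})$. Both require i.i.d. data, compactness and non-degeneracy. They need no transport inequality and lose no logarithm, so our results do not contain theirs.

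*Dependent data.* Robust formulations have been designed for autoregressions [9] and finite Markov chains [10]. Fang et al. [11] handle general data processes by replacing the Wasserstein ball with a set defined through the losses. Uniform convergence for VC classes is known under ergodicity [12], without rates, and under Dobrushin-type conditions [13, 14]. We know of no earlier exact root-$n$ bound for (WO) or (RO) over general loss classes under a joint transport inequality alone.

*Adversarial setting.* Birrell and Shen [15] observe that the adversarial bounds of [1] do not vanish at a fixed radius, and they prove vanishing bounds for i.i.d. data. Comparisons by a shift of the radius appear in [7, 8], again for i.i.d. data.

*Techniques.* Our transport profile is a one-sided form of the profile function of [3]. The passage from transport inequalities to concentration is Marton's [16]. Partitions of the data space go back to [17] in this subject, and our rounding from (WO) to (RO) uses the structure of worst-case distributions found in [18]. The proof of Lemma 3 adapts the entropy dissipation argument of Otto and Villani [19] to block averaging, in the spirit of [20].

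## 2 Preliminaries

**Notations** We abbreviate $\mathbb P=\mathbb P_{\sf true}$ and $\mathbb Qf=\mathbb E_{\mathbb Q}[f]$. All losses are real-valued, Borel and $\mathbb P$-integrable. The law of $S$ is $\mu$. For $\mathbf x,\mathbf y\in\mathscr X^n$, let $\mathbb P_{\mathbf x}$ be the empirical distribution of $\mathbf x$, and set
$$\mathbf d(\mathbf x,\mathbf y)=\Big(\frac1n\sum_i\|x^i-y^i\|^p\Big)^{1/p},\qquad M(\mathbf x)=\Big(\frac1n\sum_i\|x^i\|^p\Big)^{1/p}.$$
Then $\mathcal W_p(\mathbb P_{\mathbf x},\mathbb P_{\mathbf y})\le\mathbf d(\mathbf x,\mathbf y)$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. We put $\gamma=\sqrt{\max(1,p/2)}$, so that $\gamma=1$ for $p\le2$.

**Transport inequalities** A law $\mu$ satisfies $T_p(\tau)$ if $\mathcal W_p^2(\nu,\mu)\le\tau\,{\rm KL}(\nu\|\mu)$ for all $\nu$. The following assumption is in force throughout, and it is our only one on the sample.

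**Assumption 1.** *There is $\sigma>0$ such that every function $\varphi$ that is 1-Lipschitz for $\mathbf d$ is $\mu$-integrable and satisfies*
$$\mu\{\varphi\ge\mathbb E\varphi+\sigma\sqrt t\}\le e^{-t},\qquad t>0.$$

Assumption 5 of [1] is $T_p(\tau_n)$ for the metric $n^{1/p}\mathbf d$. It implies Assumption 1 with $\sigma^2=\tau_n/n^{2/p}$. Indeed, if the event $A$ above has positive probability, conditioning $\mu$ on it gives
$$\sigma\sqrt t\le\mathbb E[\varphi\mid A]-\mathbb E\varphi\le\sigma\sqrt{\log(1/\mu(A))}.$$

**Complexity** Assumption 1 makes all moments of $\mathbb P$ finite. Fix $R\ge2\sigma$ with $\mathbb E_{\mathbb P}\|X\|^{2p}\le R^{2p}$. Let $K$ be any number of balls of radius $\sigma$ that suffices to cover
$$\mathscr X_0=\{z\in\mathscr X:\|z\|\le R^2/\sigma\}.$$
By comparison of volumes, one can always take $K\le(3R/\sigma)^{2d}$.

The *affine pseudo-dimension* of $\mathscr F$ is the VC dimension of the sets
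$$\{(z,u):\alpha f(z)+\beta>u\},\qquad f\in\mathscr F,\ \alpha\ge0,\ \beta\in\mathbb R.$$
The two extra parameters reflect the invariance of exact bounds under $f\mapsto\alpha f+\beta$.

The *lower bracketing number* $N(\epsilon)$ is the least size of a family $\mathscr G$ of real $\mathbb P$-integrable functions such that every $f\in\mathscr F$ has some $g\in\mathscr G$ with $g\le f$ and $\mathbb P(f-g)\le\epsilon$. Suppose that $|f_\theta-f_{\theta'}|\le\kappa\|\theta-\theta'\|$, which is Assumption 6 of [1]. Taking $g=f_\theta-\kappa\epsilon$ for $\theta$ in an $\epsilon$-cover of $\Theta$ gives
$$N(2\kappa\epsilon)\le\mathcal N(\epsilon;\Theta,\|\cdot\|_\Theta).\tag{1}$$

## 3 Robustness and Transport Profiles

We study the smallest radius at which the robust loss reaches a given level. For a Borel function $g:\mathscr X\to[-\infty,\infty)$, let $I_g=\{a\in\mathbb R:a\le g(z)\text{ for some }z\}$. The *transport profile* of $g$ is
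$$D_g(\mathbf x;a)=\inf\{\mathcal W_p(\mathbb P_{\mathbf x},\mathbb Q):\ \mathbb Q\text{ finitely supported in }\mathscr X,\ \mathbb Qg\ge a\},\qquad a\in I_g.$$
It is finite and non-decreasing in $a$. It is also 1-Lipschitz in $\mathbf x$, however irregular $g$ may be.

**Proposition 1.** *For every integrable $I_g$-valued random variable $A$,*
$$D_g(\mathbf x;\mathbb EA)\le\|D_g(\mathbf x;A)\|_p.\tag{2}$$
*If $D_f(S;a)<\varrho$, then $\mathcal L^{\sf wo}_{n,p}(f;\varrho)\ge a$. If in addition $\mathscr X$ has diameter at most $B$, then $\mathcal L^{\sf ro}_{n,p}(f;\varrho+Bn^{-1/p})\ge a$.*

The next result reduces an infinite class to finitely many profiles. The whole approximation error is paid for in the radius, and none of it in the value of the loss.

**Proposition 2.** *Let $\mathscr F$ have affine pseudo-dimension at most $V$. There are a distribution $\mathbb P^\circ$ with $\mathcal W_p(\mathbb P^\circ,\mathbb P)\le3.5\sigma$ and a family $\mathscr G$ of $\mathbb P^\circ$-integrable functions with*
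$$\log|\mathscr G|\le3V\big(\log K+2p\log(3R/\sigma)\big)$$
*such that, for all $f\in\mathscr F$ and $\mathbf x\in\mathscr X^n$,*
$$D_f(\mathbf x;\mathbb Pf)\le\max_{g\in\mathscr G}D_g(\mathbf x;\mathbb P^\circ g)+3\sigma+\frac{\sqrt2\,\sigma}{R}\big(M(\mathbf x)+R\big).$$

This inequality is deterministic. It takes the place of symmetrization, which Assumption 1 does not provide.

## 4 Generalization Bounds for Transport Profiles

For a single function, the profile at the true mean is of order $\sigma$, with no dependence on the function.

**Proposition 3.** *Let $\mathbb Q$ have a finite $p$-th moment and let $g$ be $\mathbb Q$-integrable. Then*
$$\mathbb E\,D_g(S;\mathbb Qg)\le2\,\mathcal W_p(\mathbb Q,\mathbb P)+3\gamma\sigma.$$
*When $\mathbb Q=\mathbb P$, the right side can be replaced by $2\gamma\sigma$.*

**Example 1** (Gaussian Data). Let the norm be Euclidean and let $S$ be jointly Gaussian with covariance $\Sigma\in\mathbb R^{nd\times nd}$. Gaussian concentration gives $\sigma=\sqrt{2\|\Sigma\|_{\rm op}}\;n^{-1/\max(p,2)}$. This covers spatial and non-stationary data.

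**Example 2** (Non-mixing Data). Let $\hat x^1$ be uniform on $[0,1]$, and let $\hat x^{i+1}=(\hat x^i+b_i)/2$ for independent fair bits $b_i$. This chain is not strongly mixing [21]. Take $p=1$. Changing one of the $n$ independent inputs moves $S$ by at most $2/n$, so the bounded differences inequality gives $\sigma=\sqrt{2/n}$.

## 5 Generalization Bounds for (Wasserstein) Robust Optimization

### 5.1 Stochastic Setting

Our main result follows from the three propositions.

**Theorem 1.** *Let $p\in[1,\infty)$ and $t>0$. Suppose that one of the following holds.*

*(a) The affine pseudo-dimension of $\mathscr F$ is at most $V$. In this case set $\Lambda=3V\big(\log K+2p\log(3R/\sigma)\big)$.*

*(b) There is $\Delta>0$ such that each $f\in\mathscr F$ satisfies $f(z)\ge\mathbb Pf+\Delta$ at some $z\in\mathscr X$ with $\|z\|\le R$. In this case set $\Lambda=\log N\big(\Delta(\sigma/R)^p\big)$.*

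*Let*
$$\varrho_n=\sigma\big(\sqrt\Lambda+\sqrt t+3\gamma+14\big).$$
*Then with probability at least $1-e^{-t}$,*
$$\mathcal L^{\sf true}(f)\le\mathcal L^{\sf wo}_{n,p}(f;\varrho_n)\qquad\text{for all }f\in\mathscr F.$$
*If $\mathscr X$ has diameter at most $B$, then on the same event*
$$\mathcal L^{\sf true}(f)\le\mathcal L^{\sf ro}_{n,p}(f;\varrho_n+Bn^{-1/p})\qquad\text{for all }f\in\mathscr F.$$

The theorem holds for every sample size. Case (a) needs no continuity, boundedness or non-degeneracy of the losses, and one can always take $\Lambda\le6V(d+p)\log(3R/\sigma)$.

Case (b) is suited to the parametric classes of [1]. For a bounded $\Theta\subset\mathbb R^k$, (1) gives $\varrho_n=\tilde O(\sigma\sqrt k)$. The constants $\kappa$ and $\Delta$ enter only through a logarithm, and $d$ enters only through $\log R$.

The term $Bn^{-1/p}$ is $O(n^{-1/2})$ for $p\le2$. It appears because (RO) cannot split mass. For instance, let $\mathscr X=\{0,B\}$ and let $f$ indicate a rare atom at $B$ that the sample misses. Then (RO) returns zero until $\varrho$ reaches $Bn^{-1/p}$.

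**Example 3** (Neural Networks). Consider regression with the absolute loss over ReLU networks of depth $\ell$ with $W$ unrestricted weights. Here $V=O(W\ell\log W)$ by [22]. For centered data as in Example 1 and $p\le2$, the (WO) bound is exact at a radius of order
$$\sqrt{\|\Sigma\|_{\rm op}\,\big(Vd\log(nd)+t\big)/n}.$$

The next theorem allows a direct comparison with [1].

**Theorem 2.** *Let $p\in[1,\infty)$ and $t,\epsilon>0$, and put $\varrho^0=\sigma\sqrt{t+\log N(\epsilon)}$. With probability at least $1-e^{-t}$, every $f\in\mathscr F$ satisfies*
$$\mathcal L^{\sf true}(f)\le\mathcal L^{\sf wo}_{n,p}(f;\varrho^0+2\gamma\sigma)+\epsilon.$$
*If all losses are $L$-Lipschitz and $s\ge1$, then with probability at least $1-e^{-t}$, every $f\in\mathscr F$ satisfies*
$$\mathcal L^{\sf true}(f)\le\mathcal L^{\sf ro}_{n,p}(f;\varrho^0+s\sigma)+\epsilon+3L\sigma se^{-s^2}.$$

Take $\epsilon=2\kappa/n$ and $p\le2$. By (1), $\varrho^0$ is at most the radius of [1, Theorems 1 and 2]. Adding $2\sigma$ to it removes their Assumptions 1–4 and reduces their (WO) remainder to $2\kappa/n$. For (RO), the choice $s=\sqrt{\log n}$ with $n\ge3$ leaves the remainder $(2\kappa+3L\sigma\sqrt{\log n})/n$, also on unbounded spaces.

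The factor $\log K$ in Theorem 1(a) has no counterpart in classical VC bounds. Under a joint transport inequality it is necessary, even if a constant remainder is allowed.

**Theorem 3.** *There are universal constants $c,K_0>0$ with the following property. Let $n\ge V\ge17$ and $K\ge\max(V^3,K_0)$ be integers, and let $\sigma>0$. There exist a compact subset $\mathscr X$ of a finite-dimensional normed space, a law $\mu$ on $\mathscr X^n$ and a class $\mathscr F$ of $\{0,1\}$-valued losses such that:*

*(i) for each $p\in[1,2]$, $\mu$ satisfies $T_p(\sigma^2n^{2/p})$ for the metric $n^{1/p}\mathbf d$;*

*(ii) $\mathscr X$ lies in the ball of radius $K\sigma$ about the origin and is covered by $K$ balls of radius $\sigma$;*

*(iii) $\mathscr F$ has affine pseudo-dimension at most $V$;*

*(iv) almost surely, some $f\in\mathscr F$ satisfies, for all $p\ge1$,*
$$\mathcal L^{\sf true}(f)\ge\tfrac12,\qquad\mathcal L^{\sf wo}_{n,p}\big(f;c\sigma\sqrt{V\log K}\big)\le\tfrac14.$$

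With $R=K\sigma$, Theorem 1 applies to every problem satisfying (i)–(iii). Hence, for $p\in[1,2]$ and fixed confidence, the smallest radius at which (WO) is exact for all these problems is $\Theta(\sigma\sqrt{V\log K})$. The lower bound also applies to (RO), since $\mathcal L^{\sf ro}_{n,p}\le\mathcal L^{\sf wo}_{n,p}$.

### 5.2 Adversarial Setting

Controlling a profile at all levels simultaneously gives a two-sided comparison.

**Theorem 4.** *Let $p\in[1,\infty)$ and $t,\bar\varrho>0$. Suppose that $\mathscr F$ has an $\epsilon$-cover in the supremum norm by $N$ bounded Borel functions. Set*
$$r_n=\sigma\Big(6+2\gamma+3\sqrt{t+\log\big(4N(3+\bar\varrho/\sigma)\big)}\Big).$$
*With probability at least $1-e^{-t}$, for all $f\in\mathscr F$ and all $\varrho\in[0,\bar\varrho]$,*
$$\mathcal L^{\sf adv}_p(f;\varrho)\le\mathcal L^{\sf wo}_{n,p}(f;\varrho+r_n)+2\epsilon,\qquad\mathcal L^{\sf wo}_{n,p}(f;\varrho)\le\mathcal L^{\sf adv}_p(f;\varrho+r_n)+2\epsilon.$$
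*If $\mathscr X$ is convex and $f$ is $L$-Lipschitz, it follows that $|\mathcal L^{\sf wo}_{n,p}(f;\varrho)-\mathcal L^{\sf adv}_p(f;\varrho)|\le Lr_n+2\epsilon$.*

For a bounded Lipschitz parametric class with $\epsilon=1/n$ and $\sigma\asymp n^{-1/2}$, the last bound is $\tilde O(n^{-1/2})$ at every fixed radius. The bounds of [1, Theorems 3 and 4] assume i.i.d. data and retain a power of $\varrho$ as $n\to\infty$.

## 6 Concluding Remarks

Concentration of the joint law is enough for exact generalization of robust optimization, because the transport profile is Lipschitz even when the loss is not. Theorems 1 and 3 determine the optimal radius in terms of $\sigma$, $V$ and $K$ for $p\in[1,2]$.

Our lower bound uses a thin subset of a high-dimensional $\ell_\infty$ space. It does not decide whether the factor $d$ in Example 3 is needed for the Euclidean norm. We also do not claim optimality for $p>2$.

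# Supplementary Material

## A Auxiliary Results

**Lemma 1.** *If $\Pr\{Z>s\}\le e^{-s^2/\sigma^2}$ for all $s>0$, then $\|Z_+\|_p\le\gamma\sigma$. If $\varphi_1,\dots,\varphi_N$ are 1-Lipschitz on $\mathscr X^n$, then*
$$\mathbb E\max_j\varphi_j\le\max_j\mathbb E\varphi_j+\sigma(\sqrt{\log N}+1).$$

*Proof.* Integrating the tail gives $\mathbb EZ_+^p\le\sigma^p\,\Gamma(1+p/2)\le(\gamma\sigma)^p$. By a union bound, $\max_j(\varphi_j-\mathbb E\varphi_j)$ exceeds $\sigma(\sqrt{\log N}+s)$ with probability at most $e^{-s^2}$. Integrate over $s>0$. ∎

**Lemma 2** (Known results).

*(i) [23] A class of measurable $[0,1]$-valued functions of pseudo-dimension at most $V$ has, for every distribution $\mathbb Q$ and $\delta\in(0,1)$, a $\delta$-cover in $L^1(\mathbb Q)$ by at most $e(V+1)(2e/\delta)^V$ of its members.*

*(ii) [24] For every large prime $\ell\equiv1\pmod4$ there is a connected 6-regular graph with at most $\ell^3$ vertices, girth at least $2\log_5\ell$, and second largest adjacency eigenvalue at most $2\sqrt5$.*

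*(iii) [25, Appendix] Under the uniform law on $N\ge4$ points, ${\rm Ent}(u^2)\le2\log N\cdot{\rm Var}(u)$, where ${\rm Ent}(h)=\mathbb E[h\log h]-\mathbb Eh\log\mathbb Eh$.*

*(iv) [26] A product of laws satisfying $T_2(\tau)$ satisfies $T_2(\tau)$ for the $\ell_2$ product metric. The image of a $T_2(\tau)$ law under an $L$-Lipschitz map satisfies $T_2(L^2\tau)$.*

We also use the joint convexity of $\mathcal W_p^p$ under mixtures.

## B Proofs for Section 3

### B.1 Proof of Proposition 1

Mixing feasible distributions shows that $D_g(\mathbf x;\cdot)^p$ is convex on the interval $I_g$. Thus (2) is Jensen's inequality.

If $D_f(S;a)<\varrho$, some finitely supported $\mathbb Q$ has $\mathbb Qf\ge a$ and $\mathcal W_p(\mathbb P_n,\mathbb Q)\le\varrho$. This proves the claim for (WO).

For (RO), let $z$ range over the support of $\mathbb Q$. Maximize $\frac1n\sum_{i,z}w_{iz}f(z)$ over $w\ge0$ subject to
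$$\sum_zw_{iz}=1\quad(i\le n),\qquad\frac1n\sum_{i,z}w_{iz}\|z-\hat x^i\|^p\le\varrho^p.$$
The value is at least $a$. A basic optimal solution has at most $n+1$ positive entries, so it splits at most one data point. Send that point entirely to its better destination. The objective does not decrease, and the cost is at most $\varrho^p+B^p/n\le(\varrho+Bn^{-1/p})^p$. ∎

### B.2 Proof of Proposition 2

Put $\omega=\sigma/R\le1/2$ and $\varepsilon=(\omega^2/2)^p/K\le1/8$.

*Step 1: removing light cells.* Partition $\mathscr X_0$ into at most $K$ Borel cells of diameter at most $2\sigma$. Call a cell *heavy* if its $\mathbb P$-mass is at least $2\varepsilon$, and let $H$ be the union of the heavy cells. Markov's inequality gives $\mathbb P(\mathscr X_0^c)\le\omega^{2p}$. Hence
$$\mathbb P(H^c)\le\omega^{2p}+2K\varepsilon\le2\omega^{2p}\le\tfrac12,\qquad\mathbb P(H^c)^{1/(2p)}\le\sqrt2\,\omega.\tag{3}$$

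Set $\mathbb P^\circ=\mathbb P(\cdot\mid H)$. Draw $X\sim\mathbb P$ and, if $X\notin H$, replace it by an independent draw from $\mathbb P^\circ$. The result has law $\mathbb P^\circ$. Since $\mathbb P^\circ\le2\mathbb P$, the Cauchy–Schwarz inequality and (3) give
$$\mathcal W_p(\mathbb P,\mathbb P^\circ)\le\sqrt2\,\omega\,(R+\sqrt2R)\le3.5\sigma.$$

Now apply (2) to the variable $A$ that equals $\mathbb P^\circ f$ when $X\in H$ and $f(X)$ otherwise. Its mean is $\mathbb Pf$. Moving all mass to a point $z$ shows that $D_f(\mathbf x;f(z))\le M(\mathbf x)+\|z\|$. Using Cauchy–Schwarz and (3) again,
$$D_f(\mathbf x;\mathbb Pf)\le D_f(\mathbf x;\mathbb P^\circ f)+\sqrt2\,\omega\,(M(\mathbf x)+R).\tag{4}$$

*Step 2: the finite family.* For each $f\in\mathscr F$, choose quantiles $a\le b$ with
$$\mathbb P^\circ(f<a)\le\varepsilon\le\mathbb P^\circ(f\le a),\qquad\mathbb P^\circ(f>b)\le\varepsilon\le\mathbb P^\circ(f\ge b).$$
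Let $\bar f$ be $f$ clipped to $[a,b]$. Let $h_f=(\bar f-a)/(b-a)$, with $h_f=0$ if $a=b$.

Each $h_f$ is a function $\alpha f+\beta$ with $\alpha\ge0$, clipped to $[0,1]$. Composition with a fixed non-decreasing map does not increase the pseudo-dimension. By Lemma 2(i), the class $\{h_f\}$ therefore has an $\varepsilon^3$-cover in $L^1(\mathbb P^\circ)$ of size at most
$$e(V+1)(2e/\varepsilon^3)^V\le(4e^2/\varepsilon^3)^V\le\big(K(3R/\sigma)^{2p}\big)^{3V}.$$
For $h$ in this cover, define $g_h=\mathbb E_{\mathbb P^\circ}[h\mid C]$ on each heavy cell $C$, and $g_h=-\infty$ outside $H$. Then $\mathbb P^\circ g_h=\mathbb P^\circ h$. These functions form $\mathscr G$.

*Step 3: moving within cells.* Fix $f$, and let $h$ be a member of the cover within $\varepsilon^3$ of $h_f$. Let $\mathbb Q$ be finitely supported with $\mathbb Qg_h\ge\mathbb P^\circ h$. Then $\mathbb Q$ is supported in $H$.

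Every heavy cell $C$ contains a point $z_C$ with $f(z_C)\ge\mathbb E_{\mathbb P^\circ}[\bar f\mid C]$. If this average exceeds $a$, take a point where $\bar f$ is at least the average, and note that $f\ge\bar f$ there. If the average equals $a$, such a point exists because $\mathbb P^\circ(C)\ge2\varepsilon>\mathbb P^\circ(f<a)$.

Let $\mathbb Q_1=\sum_C\mathbb Q(C)\delta_{z_C}$, so that $\mathcal W_p(\mathbb Q,\mathbb Q_1)\le2\sigma$. On a heavy cell, the averages of $h$ and $h_f$ differ by at most $\varepsilon^3/(2\varepsilon)$. Consequently,
$$\mathbb Q_1f\ge a+(b-a)\big(\mathbb Qg_h-\varepsilon^2/2\big)\ge\mathbb P^\circ\bar f-(b-a)\varepsilon^2.\tag{5}$$
The last step uses $\mathbb Qg_h\ge\mathbb P^\circ h_f-\varepsilon^3$ and $\varepsilon\le1/2$.

*Step 4: cancelling the error.* Let $T=\mathbb P^\circ(f-b)_+$. Some $z_*\in H$ has $f(z_*)\ge b+T/\varepsilon$. If $T>0$, this holds because the mean of $f$ on $\{f>b\}$ is $b+T/\mathbb P^\circ(f>b)$. If $T=0$, it holds because $\mathbb P^\circ(f\ge b)>0$.

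Set $\mathbb Q_2=(1-\varepsilon)\mathbb Q_1+\varepsilon\delta_{z_*}$. Then $\mathcal W_p(\mathbb Q_1,\mathbb Q_2)\le\varepsilon^{1/p}\cdot2R^2/\sigma\le\sigma$. Since $\mathbb P^\circ(f\le a)\ge\varepsilon$, we have $b-\mathbb P^\circ\bar f\ge\varepsilon(b-a)$. Together with (5), this gives
$$\mathbb Q_2f\ge\mathbb P^\circ\bar f+T+\varepsilon(b-\mathbb P^\circ\bar f)-(b-a)\varepsilon^2\ge\mathbb P^\circ\bar f+T\ge\mathbb P^\circ f.$$
Taking the infimum over $\mathbb Q$ yields $D_f(\mathbf x;\mathbb P^\circ f)\le D_{g_h}(\mathbf x;\mathbb P^\circ g_h)+3\sigma$. Combine this with (4). ∎

## C Proofs for Section 4

*Proof of Proposition 3.* Write $D=D_g$ and $\bar D(a)=\mathbb ED(S;a)$. Disintegrate an optimal coupling of $\mathbb P$ and $\mathbb Q$ into a Markov kernel. Apply this kernel to each coordinate of a copy $S'$ of $S$, and call the result $Y$. We take $(S',Y)$ independent of $S$. Put $A=\mathbb P_Yg$ and $\zeta=\mathbf d(S',Y)$. Because $\mathbb P$ is the average marginal of $S'$,
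$$\mathbb EA=\mathbb Qg,\qquad\|\zeta\|_p=\mathcal W_p(\mathbb Q,\mathbb P),\qquad D(S';A)\le\zeta.\tag{6}$$

Fix $s>0$ such that $\{a:\bar D(a)\ge s\}$ is non-empty, and let
$$\varphi_s=\inf\{D(\cdot\,;a):\bar D(a)\ge s\}.$$
This function is 1-Lipschitz. Since $D$ is monotone in $a$, it is a non-increasing limit of integrable functions with mean at least $s$. Thus $\mathbb E\varphi_s\ge s$.

On the event $\{\bar D(A)\ge s\}$, (6) gives $\varphi_s(S')\le\zeta$. Assumption 1 applied to $-\varphi_s$ therefore yields
$$\Pr\{\bar D(A)\ge s\}\le\Pr\{2\zeta>s\}+e^{-s^2/(4\sigma^2)}.$$
For all other $s>0$ the left side is zero. Integrating against $ps^{p-1}ds$ gives $\|\bar D(A)\|_p\le2\|\zeta\|_p+2\gamma\sigma$. If $\mathbb Q=\mathbb P$, then $\zeta=0$. The tail is then at most $e^{-s^2/\sigma^2}$, and $\|\bar D(A)\|_p\le\gamma\sigma$.

Finally, use (2), and then Lemma 1 conditionally on $A$:
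$$\mathbb ED(S;\mathbb Qg)\le\|D(S;A)\|_p\le\|\bar D(A)\|_p+\|(D(S;A)-\bar D(A))_+\|_p\le\|\bar D(A)\|_p+\gamma\sigma.\qquad∎$$

## D Proofs for Section 5

### D.1 Proof of Theorem 1

Let $\varrho_*(\mathbf x)=\sup_{f\in\mathscr F}D_f(\mathbf x;\mathbb Pf)$. The bounds below show that $\varrho_*$ is finite, so it is 1-Lipschitz and in particular measurable. Note that $\mathbb EM(S)\le R$.

In case (a), Propositions 2 and 3 and Lemma 1 give
$$\mathbb E\varrho_*\le(7+3\gamma)\sigma+(\sqrt\Lambda+1)\sigma+3\sigma+2\sqrt2\,\sigma\le\sigma(\sqrt\Lambda+3\gamma+14).$$

In case (b), let $\omega=\sigma/R$ and $\epsilon=\Delta\omega^p$, and let $\mathscr G$ attain $N(\epsilon)$. If $g$ is the lower bracket of $f$, then $\mathbb Qg\ge\mathbb Pg$ implies $\mathbb Qf\ge\mathbb Pf-\epsilon$. Hence
$$D_f(\mathbf x;\mathbb Pf-\epsilon)\le\max_{g\in\mathscr G}D_g(\mathbf x;\mathbb Pg).\tag{7}$$
Let $A$ equal $\mathbb Pf+\Delta$ with probability $\omega^p$ and $\mathbb Pf-\epsilon$ otherwise. Then $\mathbb EA\ge\mathbb Pf$. Moreover, $D_f(\mathbf x;\mathbb Pf+\Delta)\le M(\mathbf x)+R$ by hypothesis. So (2) and (7) give
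$$\varrho_*(\mathbf x)\le\max_{g\in\mathscr G}D_g(\mathbf x;\mathbb Pg)+\omega(M(\mathbf x)+R).$$
By Proposition 3 and Lemma 1, $\mathbb E\varrho_*\le\sigma(\sqrt\Lambda+2\gamma+3)$.

In both cases, Assumption 1 gives $\varrho_*(S)<\varrho_n$ with probability at least $1-e^{-t}$. Proposition 1 completes the proof. ∎

### D.2 Proof of Theorem 2

Let $\mathscr G$ attain $N(\epsilon)$. By Proposition 3 and a union bound, $\max_gD_g(S;\mathbb Pg)<\varrho^0+2\gamma\sigma$ with probability at least $1-e^{-t}$. Inequality (7) holds for every $\epsilon$, so Proposition 1 gives the claim for (WO).

For (RO), assign a bracket to each loss and discard any unused brackets. Replace each $g$ by the infimum of the losses assigned to it. The new functions are still lower brackets, and they are $L$-Lipschitz.

Fix $g$, and let $F(\mathbf x)=\mathbb P_{\mathbf x}g$, which is $L$-Lipschitz for $\mathbf d$. Put $u=e^{-s^2}$ and choose $q$ with $\mu(F>q)\le u\le\mu(F\ge q)$. If $q<\mathbb EF$, then
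$$(1-u)(\mathbb EF-q)\le\mathbb E(F-\mathbb EF)_-=\mathbb E(F-\mathbb EF)_+\le\int_0^\infty\min\big(u,e^{-w^2/(L\sigma)^2}\big)\,dw\le L\sigma u\Big(s+\frac1{2s}\Big).$$
Since $s\ge1$, we obtain $q\ge\mathbb Pg-3L\sigma su$ in all cases.

The distance to $\{F\ge q\}$ is 1-Lipschitz and vanishes with probability at least $u$. By Assumption 1 applied to its negative, its mean is at most $s\sigma$. With probability at least $1-e^{-t}$, these distances are therefore below $\varrho^0+s\sigma$ for all $g\in\mathscr G$. On this event, each $f$ has a feasible perturbation $\mathbf y$ with
$$\mathbb P_{\mathbf y}f\ge\mathbb P_{\mathbf y}g\ge q\ge\mathbb Pf-\epsilon-3L\sigma su.\qquad∎$$

### D.3 Proof of Theorem 3

For $K$ large, the prime number theorem in arithmetic progressions provides a prime $\ell\equiv1\pmod4$ in $[K^{1/12},2K^{1/12}]$. Take the graph of Lemma 2(ii), which has $m\le8K^{1/4}$ vertices. Replace its edges by unit intervals to obtain a compact metric space $(G,d_G)$. Let $\pi$ be the normalized length measure on $G$.

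**Lemma 3.** *The law $\pi$ satisfies $T_2(C\log m)$ for a universal constant $C\ge1$.*

*Proof.* Up to null sets, $G$ is partitioned into edges. It is also partitioned into *stars*, the balls of radius $1/2$ about the vertices. We call edges and stars *blocks*.

The uniform law on $[0,1]$ satisfies $T_2(1/2)$. Indeed, the monotone coupling with an absolutely continuous law moves each point by at most the total variation distance, and Pinsker's inequality applies. The uniform law on a block is a 6-Lipschitz image of this law; for a star, traverse each leg twice. It therefore satisfies $T_2(18)$.

Let $\nu_0$ have finite relative entropy. Obtain $\nu_{j+1}$ from $\nu_j$ by averaging its density over edges when $j$ is even and over stars when $j$ is odd. Put $E_j={\rm KL}(\nu_j\|\pi)$. Transporting within blocks and using the chain rule for entropy gives
$$\mathcal W_2^2(\nu_j,\nu_{j+1})\le18(E_j-E_{j+1}).\tag{8}$$

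Averaging a star-constant function over an edge takes the mean of its two endpoint values. On mean-zero functions, this operator has squared $L^2(\pi)$ norm at most $\frac12(1+2\sqrt5/6)\le7/8$. Its adjoint averages edge-constant functions over stars and has the same norm.

For $j\ge1$, the function $u=\sqrt{d\nu_j/d\pi}$ is constant on the blocks of one type, and the next step averages over the other type. For nonnegative $u$ we have ${\rm Ent}(u^2)\ge{\rm Var}(u)$. To see this, normalize $\mathbb Eu^2=1$; Jensen's inequality then gives ${\rm Ent}(u^2)\ge-2\log\mathbb Eu\ge1-(\mathbb Eu)^2$. Applying this in each block, then the operator bound, then Lemma 2(iii), we get
$$E_j-E_{j+1}\ge\mathbb E_\pi\big[{\rm Var}(u\mid\text{block})\big]\ge\tfrac18{\rm Var}_\pi(u)\ge E_j/k,\qquad k=16\log(3m).$$
Thus $E_j\to0$, so $\nu_j\to\pi$ in total variation and hence in $\mathcal W_2$. The same inequality gives
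$$\sqrt{E_j-E_{j+1}}\le2\sqrt k\,\big(\sqrt{E_j}-\sqrt{E_{j+1}}\big),\qquad j\ge1.$$
Summing the square roots of (8) yields $\mathcal W_2(\nu_0,\pi)\le\sqrt{18}\,(1+2\sqrt k)\sqrt{E_0}$. ∎

*Construction.* Set $v=\lfloor V/17\rfloor$ and $r=\frac14\log_5\ell$. The theorem is invariant under rescaling of $\mathscr X$, so we may assume that $\sigma^2=2C\log m/v$.

Let $\Phi:G\to\ell_\infty^m$ list the distances from a point to all vertices. This map is 1-Lipschitz. It is injective, because the coordinates smaller than one identify the vertex or edge containing the point, and its position there. Using a vertex nearest to $z$ gives $\|\Phi(z)-\Phi(w)\|_\infty\ge d_G(z,w)-1$. Define
$$\Psi(w,j)=(\Phi(w),jr)\in\ell_\infty^{m+1},\qquad\mathscr X=\Psi(G\times\{1,\dots,v\}).$$

Split the $n$ indices into $v$ groups of size at most $2n/v$. Draw $\xi_1,\dots,\xi_v$ independently from $\pi$, and set $\hat x^i=\Psi(\xi_j,j)$ for $i$ in group $j$. The losses are
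$$f_z(\Psi(w,j))=\mathbf 1\{d_G(w,z_j)>r\},\qquad z\in G^v.$$

*Proof of (i).* For $p=2$, the map $\xi\mapsto S$ is $\sqrt{2/v}$-Lipschitz from the $\ell_2$ product metric to $\mathbf d$. Lemmas 3 and 2(iv) give $T_2(\sigma^2)$ for $\mathbf d$. Lowering $p$ decreases both the metric $\mathbf d$ and the order of the Wasserstein distance, so $T_p(\sigma^2)$ holds for $\mathbf d$ whenever $p\in[1,2]$. This is (i).

*Proof of (ii).* We have $1/\sigma\le\sqrt v$ and $v\le K^{1/3}$. The $3mv$ edges are therefore covered by at most $6mv^{3/2}\le48K^{3/4}$ balls of radius $\sigma$. Every point of $\mathscr X$ has norm at most $\max(m,vr)\le\sigma\sqrt v\max(m,vr)$. Both requirements hold once $K$ is large.

*Proof of (iii).* The girth exceeds $6r$, so every ball of radius $3r$ in $G$ is a tree. We claim that the closed $r$-balls of $G$ shatter no three points.

Suppose three points lie in the $r$-ball about $z$. Any $r$-ball containing one of them lies in the tree of radius $3r$ about $z$, and is a ball for the metric of that tree. Let $o$ be the median of the three points in the tree, and label them so that $w_1$ is nearest to $o$. From any center, the path to at least one of $w_2,w_3$ passes through $o$. So a ball containing $w_2$ and $w_3$ also contains $w_1$, which proves the claim.

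Now take $s$ pairs consisting of a point and a threshold, with $s_j$ of the points in the $j$-th copy of $G$. By Sauer's lemma, $\mathscr F$ has at most $\prod_j(s_j+1)^2\le(1+s/v)^{2v}$ traces on the points. The pattern of $\alpha f+\beta$ is determined by the trace of $f$ and the positions of $\beta$ and $\alpha+\beta$ among the thresholds. The number of patterns is thus at most
$$(s+1)^2(1+s/v)^{2v}\le(1+s/v)^{4v}.$$
At $s=17v$ this is $18^{4v}<2^{17v}$. The affine pseudo-dimension is therefore less than $17v\le V$.

*Proof of (iv).* Balls of radius $3r$ are trees and all vertices have degree six. Hence the number of points at distance $s$ from a given center is non-decreasing for $s\le3r$. A ball of radius $2r$ therefore has at least twice the measure of the concentric $r$-ball. So every $r$-ball has measure at most $1/2$, and $\mathbb Pf_z\ge1/2$ for all $z$.

Choose $z=\xi$. Every point where $f_\xi=1$ is at distance at least $r-1$ from every data point. Hence $\mathcal L^{\sf wo}_{n,p}(f_\xi;\varrho)\le\varrho/(r-1)$ for all $p\ge1$. Finally, $\sigma\sqrt{V\log K}=O(\log K)$ with a universal constant, while $r\ge\frac1{48}\log_5K$. For a small universal $c$ and large $K$, we conclude that $c\sigma\sqrt{V\log K}\le(r-1)/4$. ∎

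### D.4 Proof of Theorem 4

Fix $g$ in the cover, and write $D$ and $\bar D$ as in Appendix C. Let $J=3+\bar\varrho/\sigma$.

For each integer $j\ge0$ such that the interval $\{a:j\sigma\le\bar D(a)<(j+1)\sigma\}$ is non-empty, let $U_j$ and $L_j$ be the supremum and infimum of $D(\cdot\,;a)$ over that interval. By monotone convergence their means lie in $[j\sigma,(j+1)\sigma]$, and both functions are 1-Lipschitz. Define
$$Z=\sigma+\sup_j\big(\max\{U_j-\mathbb EU_j,\ \mathbb EL_j-L_j\}-j\sigma/J\big)_+.$$
Then $|D(\mathbf x;a)-\bar D(a)|\le\bar D(a)/J+Z(\mathbf x)$ for all $\mathbf x$ and $a$. With $\beta=(J+1)/(J-1)$, it follows that
$$D(\mathbf x;a)\le\beta\big(D(\mathbf y;a)+Z(\mathbf y)\big)+Z(\mathbf x)\qquad\text{for all }\mathbf x,\mathbf y,a.\tag{9}$$
Here $\beta\le2$, and $\beta\varrho\le\varrho+2\sigma$ for $\varrho\le\bar\varrho$.

Assumption 1 gives, for $s>0$,
$$\mu\{Z>\sigma(1+s)\}\le2\sum_{j\ge0}e^{-(s+j/J)^2}\le4Je^{-s^2}.$$
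Put $\lambda=\sqrt{t+\log(4JN)}$. By Lemma 1, $\|Z\|_p\le\sigma(1+\lambda+\gamma)$. With probability at least $1-e^{-t}$, we also have $Z(S)\le\sigma(1+\lambda)$ for all $N$ functions $g$. Fix a realization $\mathbf x$ in this event.

Suppose first that $\mathcal W_p(\mathbb Q,\mathbb P)\le\varrho$, and take $S'$ and $A$ as in (6). By (2), and by (9) with $\mathbf y=S'$,
$$D(\mathbf x;\mathbb Qg)\le\beta(\varrho+\|Z\|_p)+Z(\mathbf x)<\varrho+r_n.$$
Proposition 1 gives the first inequality of the theorem for $g$, with no error term.

Suppose next that $\mathcal W_p(\mathbb Q,\mathbb P_{\mathbf x})\le\varrho$, and put $a=\mathbb Qg$. The construction in (6), started from the fixed sample $\mathbf x$, together with (2) gives $D(\mathbf x;a)\le\varrho$. By (9),
$$D(\mathbf y;a)\le\varrho+2\sigma+2Z(\mathbf x)+Z(\mathbf y)\qquad\text{for all }\mathbf y.$$
Partition $\mathscr X^n$ into countably many Borel sets of diameter at most $\sigma/3$. In each set, pick a point and a distribution that is optimal to within $\sigma/3$ for the profile at that point. This defines a measurable family $\mathbb Q_{\mathbf y}$ with
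$$\mathbb Q_{\mathbf y}g\ge a,\qquad\mathcal W_p(\mathbb P_{\mathbf y},\mathbb Q_{\mathbf y})\le D(\mathbf y;a)+\sigma.$$
The mixture $\bar{\mathbb Q}=\int\mathbb Q_{\mathbf y}\,\mu(d\mathbf y)$ satisfies $\bar{\mathbb Q}g\ge a$ and
$$\mathcal W_p(\mathbb P,\bar{\mathbb Q})\le\varrho+3\sigma+2Z(\mathbf x)+\|Z\|_p\le\varrho+r_n.$$
This proves the second inequality for $g$. Passing from $g$ to $f$ changes each side by at most $\epsilon$.

For the last claim, let $\mathscr X$ be convex and take a coupling of $L^p$ cost at most $\varrho+r_n$. Shrink all its displacements by the factor $\varrho/(\varrho+r_n)$. The cost becomes at most $\varrho$, and the mean of an $L$-Lipschitz loss falls by at most $Lr_n$. ∎
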